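# On Exact Variance Stabilization in Multivariate Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nishida and Kanazawa (2011) choose the bandwidth matrix of the locally linear (LL) estimator so that the leading term of its variance is constant over the domain. We ask whether the variance itself can be constant in a finite sample. For nonrandomized estimators that treat the observations symmetrically, equal finite variances at two points throughout the regression model rule out consistency. One coin toss changes the answer. For all $n$ beyond a distribution-free threshold, we construct a continuous randomized estimator whose variance equals a known constant *at every point and under every distribution* of the i.i.d. data. In smooth models with sub-exponential errors and pure second derivatives of one sign, it has the asymptotic MISE of the variance-stabilizing LL estimator. With $p$ covariates and a uniform random number in place of the coin, its first $n^{4/(p+4)}/(\log n)^{O(1)}$ central moments can be made exactly Gaussian. This number is optimal, up to the logarithm, among uniformly rate-optimal estimators with a prescribed variance.

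## 1 Introduction

Let $Z_i=(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with distribution $P$ on $I^p\times\mathbb R$, where $I=[0,1]$. We call $P$ *regular* if
$$Y_i=m(\mathbf X_i)+U_i,\qquad E[U_i|\mathbf X_i]=0,\qquad E[U_i^2|\mathbf X_i]=\sigma^2(\mathbf X_i),$$
the covariates have a density $f$, and assumptions **A 1-3** in Appendix 1 hold. The kernel $K$ satisfies **K 1**, with $R=\int K^2$ and $\mu_2=\int t_1^2K$.

Put $\gamma=\sigma^2/f$ and $\alpha_i=\partial^2m/\partial x_i^2$. At an interior point, the LL estimator with bandwidth matrix $\mathbf H$ has asymptotic variance $R\gamma(\mathbf x)/(n|\mathbf H|)$ (Ruppert and Wand 1994). Taking up a possibility noted by Fan and Gijbels (1992), Nishida and Kanazawa (2011, 2015) remove its dependence on $\mathbf x$. Their optimal variance-stabilizing (henceforth VS) matrix can be written as
$$\mathbf H_{VS}(\mathbf x)=h\mathbf A(\mathbf x),\qquad \mathbf A=\gamma^{1/p}\Big|\prod_{i}\alpha_i\Big|^{1/(2p)}\operatorname{diag}\big(|\alpha_1|^{-1/2},\dots,|\alpha_p|^{-1/2}\big).\tag{1}$$
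We take $h=h_1n^{-1/(p+4)}$ with a prescribed $h_1>0$, and write $N=nh^p\asymp n^{4/(p+4)}$. The resulting estimator $\widehat m_{VS}$ has asymptotic variance $R/N$ and asymptotic bias $h^2B(\mathbf x)$, where $B=\frac{\mu_2}{2}\sum_i\alpha_iA_{ii}^2$. Its asymptotic mean integrated squared error is
$$AMISE=\frac RN+h^4\int_{I^p}B^2f.\tag{2}$$

This construction stabilizes only a leading term, as does the skewing method of Nishida (2017). The actual variance of an LL estimator with a compactly supported kernel can even be infinite (Seifert and Gasser 1996). Can a good estimator be *exactly* homoscedastic when $f$, $m$, $\sigma^2$ and the error law are all unknown?

To our knowledge this question has not been considered. Transformations that stabilize variance or remove skewness generally do so asymptotically (Curtiss 1943, Hall 1992, DiCiccio, Monti and Young 2006). The closest exact result is the two-stage procedure of Stein (1945), which needs normal errors and a random sample size. Our sample size is fixed, and the exact identities we obtain assume nothing about $P$.

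In section 2, we show that symmetric nonrandomized estimators cannot succeed, and that one coin toss suffices at no cost in (2). In section 3, we determine, up to logarithms, how many further moments can be stabilized. Section 4 discusses the results. Appendix 2 describes the plug-in estimator used as a building block.

## 2 Introduction of the exactly variance-stabilizing estimator

Let $P_0$ be the regular distribution with uniform covariates, $m_0(\mathbf x)=|\mathbf x|^2$ and independent $N(0,1)$ errors.

**Proposition 1.** *Let $T$ and $T'$ be symmetric measurable functions of $Z_1,\dots,Z_n$ whose variances are finite and equal under every regular $P$. Then $T-T'$ or $T+T'$ is constant Lebesgue almost everywhere.*

**Remark 1.** The common variance may depend on $P$. For $\mathbf x\ne\mathbf x'$, neither of $m(\mathbf x)\pm m(\mathbf x')$ is constant over the regular distributions with normal errors. Hence a symmetric nonrandomized estimator that meets the hypothesis at $\mathbf x,\mathbf x'$ for infinitely many $n$ cannot be consistent at both points throughout the model. This covers every symmetric bandwidth selector, including that of Nishida and Kanazawa (2011).

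**Proof.** We compare degrees of polynomials in $P$, in the spirit of Halmos (1946) and Bickel and Lehmann (1969). Let $F$ and $F'$ be $T-T'$ and $T+T'$, centered under $P_0$. They are uncorrelated under every regular $P$. Suppose that neither vanishes. Their Hoeffding decompositions under $P_0$ are
$$F=\sum_{1\le|S|\le l}F_{|S|}(Z_S),\qquad F'=\sum_{1\le|S|\le l'}F'_{|S|}(Z_S),$$
with symmetric, completely degenerate kernels and $F_l\neq0$, $F'_{l'}\neq0$.

Let $\Phi$ be the space of $\phi\in C_c^\infty((0,1)^p\times\mathbb R)$ with $P_0\phi=0$. It is dense among the centered functions in $L^2(P_0)$. By polarization, $\langle F_l,\phi^{\otimes l}\rangle$ and $\langle F'_{l'},\phi^{\otimes l'}\rangle$ are nonzero polynomials on $\Phi$. Fix $\phi$ at which their product $\Pi$ is nonzero.

For small $|t|$, the distribution $(1+t\phi)P_0$ is regular. Expectations under it are polynomials in $t$, obtained by inserting $\prod_i(1+t\phi(Z_i))$. The coefficient of $t^{l+l'}$ in $E_tF\cdot E_tF'$ is $\binom nl\binom n{l'}\Pi$.

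In $E_t[FF']$, a pair $S,S'$ contributes to this coefficient only if it covers the $l+l'$ indices carrying a factor $\phi$. The two sets must then be disjoint, of sizes $l$ and $l'$. The coefficient is therefore $\binom nl\binom{n-l}{l'}\Pi$. Since $\binom{n-l}{l'}<\binom n{l'}$, the covariance is not identically zero, a contradiction. □

We now construct the randomized estimator. The idea is to add noise whose conditional variance is the target minus an unbiased estimate of the variance already present. The difficulty is to keep that estimate below the target for *every* data set, although the two must be asymptotically equal in regular models.

Write $L=\log n$, and let $[y]_t$ be $y$ clipped to $[-t,t]$. The letters $c,C$ denote positive constants. An event has *overwhelming probability* if it fails with probability $O(n^{-a})$ for every $a$, uniformly in $\mathbf x$. Set
$$k=\lceil L^6h^{-p}\rceil,\quad j=\lfloor\sqrt k\rfloor,\quad b=\lceil L^{30}\rceil,\quad r=\Big\lfloor\frac n{bk}\Big\rfloor,$$
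$$v_0=\frac R{kh^p}\asymp L^{-6},\quad v_1=(1+L^{-1})v_0,\quad\lambda=L^{-6}.$$

At each point of the grid $\{0,1/n,\dots,1\}^p$, Appendix 2 computes two statistics in $[-L,L]$ from a block of $k$ observations. The first, $G$, is a plug-in VS LL estimator. The second, $M$, averages $j$ copies of a crude estimator bounded by $L$, computed on disjoint groups of size $j$. Define
$$\psi_{\mathbf x}(Z_i)=\frac{K(\mathbf H_{VS}^{-1}(\mathbf x)(\mathbf X_i-\mathbf x))\,U_i}{f(\mathbf x)|\mathbf H_{VS}(\mathbf x)|}.$$
The following lemma is proved in Appendix 2.

**Lemma 1.** *Let $P$ be regular. Uniformly over grid points $\mathbf x$, the following hold.*

(i) *$EG-m(\mathbf x)=O(h^2)$, $\ E(G-m(\mathbf x))^2\le v_0(1+O(L^{-2}))$ and $E(M-m(\mathbf x))^2=O(n^{-c})$.*

(ii) *If $\mathbf x$ is at distance at least $hL$ from the boundary, then $EG-m(\mathbf x)=h^2B(\mathbf x)+o(h^2)$ and*
$$E\Big(G-m(\mathbf x)-\frac1k\sum_{i\le k}\psi_{\mathbf x}(Z_i)\Big)^2=o(v_0).$$

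Given $b$ blocks, let $D_i=G_i-M_i$ and $Q=b^{-1}\sum_iD_i^2$, and let bars denote averages over these blocks. Define a function of $bk$ observations by
$$g=\bar M+[\bar D]_{\lambda(v_1-Q)_+}.\tag{3}$$
Thus $g$ lies between $\bar M$ and $\bar G$, and it falls back on $\bar M$ when the LL estimates fluctuate too much. We extend $G$ and $g$ from the grid to $I^p$ by multilinear interpolation.

Permute the sample by a uniform random permutation $\pi$, cut off $r$ consecutive segments of length $bk$, and let $g_1,\dots,g_r$ be the values of $g$ on them. Expectation over $\pi$, with the data fixed, is written $E_\pi$. With $\kappa_{b,k}^2=1/b+k/(n-k)$, define the known numbers
$$v=\big\{L\kappa_{j,j}+(\sqrt{v_1}+4\lambda L^2)\kappa_{b,k}\big\}^2,\qquad s_n^2=(1+6L^{-1})\frac vr.$$
Then $v\sim v_0/b\asymp L^{-36}$, $r\asymp NL^{-36}$ and $s_n^2\sim R/N$. Our estimator is
$$\widetilde m(\mathbf x)=\widehat\mu(\mathbf x)+\xi\sqrt{s_n^2-\widehat V(\mathbf x)},\qquad \widehat\mu=E_\pi g_1,\qquad \widehat V=\widehat\mu^2-E_\pi[g_1g_2],\tag{4}$$
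where $\xi=\pm1$ is one independent fair coin, shared by all $\mathbf x$. The statistic $\widehat V$ is the unbiased variance estimator for a U-statistic studied by Wang and Lindsay (2014).

**Proposition 2.** *There is $n_0=n_0(p,K,h_1)$ such that, for $n\ge n_0$, the estimator* (4) *is well defined and continuous in $\mathbf x$ for every data set. It has the following properties.*

(i) *For every distribution $P$ on $I^p\times\mathbb R$ and every $\mathbf x\in I^p$,*
$$\operatorname{Var}_P\widetilde m(\mathbf x)=s_n^2.$$

(ii) *If $P$ is regular, then $E\int(\widetilde m-m)^2f$ is asymptotic to* (2). *At each interior point, $\widetilde m(\mathbf x)-\widehat m_{VS}(\mathbf x)=o_P(s_n)$.*

**Remark 2.** The variance in (i) is unconditional: it includes the design, the pilot estimates and the coin. When the covariates have a density, we may take $\xi=\operatorname{sign}(X_{11}-X_{21})$, which is independent of the symmetric statistics $\widehat\mu$ and $\widehat V$. Symmetry therefore cannot be dropped from Proposition 1.

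**Proof of (i).** Fix the data. Let $F_1,F_2$ be the values of one function on two disjoint segments of length $l\le n/2$. Then
$$|\operatorname{Cov}_\pi(F_1,F_2)|\le\frac l{n-l}\operatorname{Var}_\pi F_1.\tag{5}$$
Indeed, symmetrizing the function preserves the covariance and does not increase the variance. Passing to a uniformly chosen disjoint $l$-set is the random walk on the Kneser graph. Its nontrivial eigenvalues are $(-1)^i\binom{n-l-i}{l-i}/\binom{n-l}l$, $1\le i\le l$ (Lovász 1979), and they have modulus at most $l/(n-l)$.

At a grid point, (5) bounds the standard deviations under $\pi$:
$$\operatorname{sd}\bar M\le L\kappa_{j,j},\qquad \operatorname{sd}\bar D\le\kappa_{b,k}\sqrt{E_\pi Q},\qquad \operatorname{sd}Q\le4L^2\kappa_{b,k}.$$
The clipped term $\Theta$ in (3) is $1$-Lipschitz in $\bar D$ and $\lambda$-Lipschitz in $Q$. If $E_\pi Q\le v_1$, comparison with an independent copy gives
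$$\operatorname{sd}\Theta\le\operatorname{sd}\bar D+\lambda\operatorname{sd}Q\le(\sqrt{v_1}+4\lambda L^2)\kappa_{b,k}.$$
If $E_\pi Q>v_1$, then $|\Theta|\le\lambda|Q-E_\pi Q|$, and the final bound holds again. Interpolation takes convex combinations, so
$$\operatorname{Var}_\pi g_1(\mathbf x)\le v\quad\text{for every data set and every }\mathbf x\in I^p.\tag{6}$$

By (5) and (6), $\widehat V=-\operatorname{Cov}_\pi(g_1,g_2)\le v/(r-1)\le s_n^2$ for $n\ge n_0$. Thus (4) is well defined and continuous.

Let $\theta=E_Pg$. Disjoint segments of an i.i.d. sample are independent, so $E_P\widehat V=E_P\widehat\mu^2-\theta^2=\operatorname{Var}_P\widehat\mu$. Hence
$$\operatorname{Var}_P\widetilde m=\operatorname{Var}_P\widehat\mu+s_n^2-E_P\widehat V=s_n^2.\qquad\square$$

**Proof of (ii).** At grid points, Lemma 1-(i) gives $v_1-EQ\ge cL^{-7}$ and $|E\bar D|=O(n^{-c})$. By Hoeffding's inequality and $b\ge L^{30}$, with overwhelming probability
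$$v_1-Q\ge\tfrac c2L^{-7},\qquad|\bar D|\le\tfrac c2L^{-13}.$$
On this event $g=\bar G$. Since both are bounded by $L$, we have $E(g-\bar G)^2=O(n^{-2})$, uniformly on $I^p$.

Interpolating $m$ costs $O(1/n)$. Hence $\theta-m=O(h^2)$ uniformly, and $\theta-m=h^2B+o(h^2)$ at interior points. The MISE equals $s_n^2+\int(\theta-m)^2f$, and the first assertion follows by dominated convergence.

Fix an interior $\mathbf x$. For adjacent grid points $\mathbf x'$, continuity gives $E(\psi_{\mathbf x'}-\psi_{\mathbf x})^2=o(h^{-p})$, so Lemma 1-(ii) also holds at $\mathbf x$. A U-statistic of order $k$ has at most $k/n$ times the variance of its kernel (Hoeffding 1948). Applying this to $G-k^{-1}\sum_{i\le k}\psi_{\mathbf x}(Z_i)$ gives
$$E\Big(\widehat\mu-\theta-\frac1n\sum_{i\le n}\psi_{\mathbf x}(Z_i)\Big)^2=o(s_n^2).$$
Since $E\psi_{\mathbf x}^2\sim Rh^{-p}$, we obtain $\operatorname{Var}\widehat\mu\sim s_n^2$. The conditional mean of $\widetilde m$ given the data is $\widehat\mu$, so
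$$E(\widetilde m-\widehat\mu)^2=s_n^2-\operatorname{Var}\widehat\mu=o(s_n^2).$$
Therefore $\widetilde m=m+h^2B+n^{-1}\sum_i\psi_{\mathbf x}(Z_i)+o_P(s_n)$. This is the usual expansion of $\widehat m_{VS}$, which also follows from the weight calculation in Appendix 2 with $n$ in place of $k$. □

**Remark 3.** A known variance requires a prescribed $h$. If the common variance may depend on $P$, a simpler rule also estimates the optimal value $h^*=[pR/(4n\int B^2f)]^{1/(p+4)}$.

Take $k=\lceil L^6n^{p/(p+4)}\rceil$. Let each block estimate $h^*$ from its own pilots, replacing the integral by a grid average. The proof of Lemma 1 then applies with $h=h^*$ and with $o(1)$ in place of $O(L^{-2})$. Let $\bar G$ now be the mean over all $\lfloor n/k\rfloor$ blocks, and let $V$ be their sample variance divided by $\lfloor n/k\rfloor$. Under every $P$, the estimator
$$\bar G(\mathbf x)+\xi\big\{\max_{\mathbf x'}V(\mathbf x')-V(\mathbf x)\big\}^{1/2}$$
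has variance $E\max V$ at every point. By convexity the maximum is attained on the grid. For regular $P$, Hoeffding's inequality and a union bound give $E\max V\sim R/(nh^{*p})$. The MISE is thus asymptotic to the minimum of (2) over $h$.

## 3 Stabilization of the higher moments

For small $\eta>0$, let $\mathcal P_\eta$ consist of the regular $P$ with uniform covariates for which $\|m-m_0\|_{C^2}$, $\|\sigma^2-1\|_{C^2}$ and $\|dP/dP_0-1\|_\infty$ are at most $\eta$. Let $W$ denote a standard normal variable.

**Proposition 3.**

(i) *For $n\ge n_0(p,K,h_1)$, there is an estimator $\widetilde m$, continuous in $\mathbf x$ and using one uniform random number, such that*
$$E_P\big(\widetilde m(\mathbf x)-E_P\widetilde m(\mathbf x)\big)^l=E(s_nW)^l,\qquad 1\le l\le N(\log n)^{-117},$$
*for every distribution $P$ on $I^p\times\mathbb R$ and every $\mathbf x\in I^p$. It also satisfies Proposition 2-*(ii).

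(ii) *Fix an interior $\mathbf x$ and a small $\eta>0$, and let $t_n\asymp n^{-2/(p+4)}$. Suppose that a possibly randomized estimator $T_n$ of $m(\mathbf x)$ has bias $O(t_n)$ uniformly on $\mathcal P_\eta$, and that its first $J_n$ central moments equal those of $t_nW$ throughout $\mathcal P_\eta$. Then $J_n=O(N)$.*

**Remark 4.** The bounds in Lemma 1-(i) are uniform on $\mathcal P_\eta$. The estimator in (i) therefore meets the hypotheses of (ii).

For (i), we must show that unbiased estimates of the desired moments are always the moments of a probability distribution. We use two lemmas, and the bound
$$q(t)^2\le\{4\max(1,|t|)\}^{2d}\,\|q\|^2,\qquad\|q\|^2=\int_{-1}^1q^2,\tag{7}$$
for real polynomials of degree at most $d$. It follows from the Legendre expansion and the Cauchy–Schwarz inequality, since the $l$-th Legendre polynomial is bounded by $\{2\max(1,|t|)\}^l$.

**Lemma 2.** *If $F_1,\dots,F_r$ are positive functions of disjoint segments of $\pi$, then $E_\pi\prod_iF_i\le\prod_i(E_\pi F_i^2)^{1/2}$.*

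**Proof.** This is a known Brascamp–Lieb inequality, and we recall the semigroup argument of Barthe et al. (2011). Let $\mathcal L$ be the generator of random transpositions, and let $u_i=(e^{t\mathcal L}F_i^2)^{1/2}$. This function still depends only on the $i$-th segment.

If $\pi'$ differs from $\pi$ by a transposition, at most two of the ratios $z_i=u_i(\pi')/u_i(\pi)$ differ from one. Hence $\frac12\sum_i(z_i^2-1)\ge\prod_iz_i-1$, which gives
$$\frac d{dt}E_\pi\prod_iu_i\ge E_\pi\mathcal L\prod_iu_i=0.$$
Compare $t=0$ with $t\to\infty$. □

**Lemma 3.** *Let $\beta_1,\dots,\beta_r$ be real, with $\max_i|\beta_i|$ and $\sum_i|\beta_i|^3$ at most $1/\Delta$. Let $\rho$ be the signed density, a polynomial times a Gaussian, for which*
$$\int e^{zt}\rho(t)\,dt=e^{(1+\sum\beta_i^2)z^2/2}\prod_i(1+\beta_iz)e^{-\beta_iz}.\tag{8}$$
*There are absolute constants $c,C$ such that $\int q^2\rho\ge c\|q\|^2$ whenever $\Delta\ge C$ and $\deg q\le c\Delta^2$.*

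**Proof.** For real $|u|\le\Delta/32$, let $\mathcal K(u)$ be the logarithm of (8), and put $\tilde\beta_i=\beta_i/(1+\beta_iu)$. We have $\mathcal K(0)=\mathcal K'(0)=0$, $\mathcal K''(0)=1$ and $|\mathcal K'''|=2|\sum\tilde\beta_i^3|\le16/\Delta$. Thus $1/2\le\mathcal K''\le3/2$. Fourier inversion gives
$$\rho(t)=\frac{e^{\mathcal K(u)-ut}}{2\pi}\int\exp\Big\{\mathrm i\omega(\mathcal K'(u)-t)-\frac{\mathcal K''(u)\omega^2}2+\sum_i\ell(\tilde\beta_i\omega)\Big\}\,d\omega,$$
where $\ell(y)=\log(1+\mathrm iy)-\mathrm iy-y^2/2$. For real $y$, $\operatorname{Re}\ell(y)\le0$ and $|\ell(y)|\le|y|^3/3$.

Put $t_0=\Delta/64$. If $|t|\le t_0$, choose $u$ with $\mathcal K'(u)=t$. The integral is then $\sqrt{2\pi/\mathcal K''(u)}+O(1/\Delta)$, and $\mathcal K(u)-ut\ge u^2/4-ut\ge-t^2$. If $|t|\ge t_0$, choose $u=t_0\operatorname{sign}t$. We obtain
$$\rho(t)\ge ce^{-t^2}\quad(|t|\le t_0),\qquad|\rho(t)|\le Ce^{-t_0|t|/4}\quad(|t|\ge t_0).$$

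Let $\deg q\le d\le t_0^2/48$ and $\mathcal I=\int_{|t|\le t_0/4}q^2$. For $|t|\ge t_0$, rescaling (7) gives
$$q(t)^2\le(16|t|/t_0)^{2d}\,\mathcal I\le e^{t_0|t|/8}\,\mathcal I.$$
So $\{|t|\ge t_0\}$ contributes at most $Ce^{-t_0^2/8}\mathcal I$ in absolute value to $\int q^2\rho$. The remaining interval contributes at least $ce^{-t_0^2/16}\mathcal I$, and also at least $c\|q\|^2$. For large $\Delta$, the first contribution is at most half of the second. □

**Proof of Proposition 3-(i).** Fix the data and $\mathbf x$. Rescale $g$ by $\sqrt{r/v}$, and put
$$\epsilon=1/L,\qquad\tau^2=1+5\epsilon,\qquad d=\lfloor rL^{-80}\rfloor,\qquad y_i=g_i-\widehat\mu.$$
By (6), $E_\pi y_i^2\le r$. Also $|y_i|\le CL^{19}\sqrt r\le r$.

On polynomials of degree at most $r$, define linear functionals by
$$\mathcal U(t^l)=E_\pi[g_1\cdots g_l],\qquad\Lambda(q)=\mathcal U(\bar q),\qquad\text{where }\bar q(t)=Eq(t+\tau W).$$
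Independence of disjoint segments gives $E_P\,\mathcal U(t^l)=\theta^l$. Hence, for every $P$,
$$E_P\Lambda(q)=Eq(\theta+\tau W).\tag{9}$$
We claim that $\Lambda(q^2)>0$ for every data set and every nonzero $q$ of degree at most $d$.

Let $\Gamma$ be an independent Gamma variable with shape $r+1$, so that $E\Gamma^{-l}=(r-l)!/r!$. Put $a_i=y_i/\Gamma$. By exchangeability, the elementary symmetric polynomials satisfy
$$l!\,E_{\pi,\Gamma}\,e_l(a)=E_\pi[y_1\cdots y_l]=\mathcal U((t-\widehat\mu)^l).$$
Taylor's formula therefore gives
$$\Lambda\big(q(\cdot-\widehat\mu)\big)=E_{\pi,\Gamma}\Lambda_a(q),\qquad\Lambda_a(q)=\Big[\prod_i\Big(1+a_i\frac d{dt}\Big)\bar q\Big](0).\tag{10}$$

Let $\mathcal E$ be the event that $\sum_i y_i^2\le(1+\epsilon)r^2$ and $\Gamma\ge r/(1+\epsilon)$. Lemma 2 and Hoeffding's lemma give
$$E_\pi\exp\Big\{u\sum_i(y_i^2-E_\pi y_i^2)\Big\}\le\exp(Cu^2L^{76}r^3).$$
Chernoff's bound, applied to this sum and to $\Gamma$, shows that $\mathcal E$ fails with probability at most $2\exp(-crL^{-78})$.

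On $\mathcal E$, we have $\sum a_i^2\le1+4\epsilon$, so $\nu^2=\tau^2-\sum a_i^2\ge\epsilon$. The numbers $\beta_i=a_i/\nu$ satisfy Lemma 3 with $\Delta=\sqrt rL^{-21}$. Comparing moment generating functions shows that $\Lambda_a(q)=\int q(\sum a_i+\nu t)\rho(t)\,dt$. Since $|\sum a_i|\le\sqrt{2r}$, Lemma 3 and (7) yield
$$\Lambda_a(q^2)\ge c\int_{-1}^1q\Big(\sum_i a_i+\nu t\Big)^2dt\ge r^{-Cd}\|q\|^2\quad\text{on }\mathcal E.$$

Off $\mathcal E$, we use $|e_l(a)|\le(r^2/\Gamma)^l$. The $l$-th derivative of $\overline{q^2}$ at zero is $\tau^{-l}E[\mathrm{He}_l(W)q(\tau W)^2]$, where $\mathrm{He}_l$ is the monic Hermite polynomial. For $l\le2d$, (7) bounds its modulus by $r^{Cd}\|q\|^2$. Thus
$$|\Lambda_a(q^2)|\le r^{Cd}(1+\Gamma^{-2d})\|q\|^2.$$
By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $r^{Cd}\exp(-crL^{-78})\|q\|^2$ in absolute value to $E_{\pi,\Gamma}\Lambda_a(q^2)$. Since $d\log r\le rL^{-79}$, the contribution of $\mathcal E$ dominates. By (10), the claim follows. No constant in this argument depends on the data.

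We also have $\Lambda(1)=1$. Gaussian quadrature therefore provides a probability measure on $d+1$ points that agrees with $\Lambda$ up to degree $2d+1$. Its nodes and weights are continuous in the moments, and hence in $\mathbf x$. Convolve it with $N(0,\epsilon)$, call the resulting distribution function $\mathcal F_{\mathbf x}$, and set
$$\widetilde m(\mathbf x)=\mathcal F_{\mathbf x}^{-1}(\xi),\qquad\xi\text{ uniform on }(0,1).$$
This estimator is continuous in $\mathbf x$. By (9), its first $2d$ moments are those of $N(\theta,1+6\epsilon)$ under every $P$. Undoing the rescaling gives the assertion, because $d\asymp NL^{-116}$.

Its conditional mean given the data is $\Lambda(t)=\widehat\mu$, so the proof of Proposition 2-(ii) applies unchanged. □

**Proof of Proposition 3-(ii).** Write $t=t_n\asymp N^{-1/2}$, and let $C_0t$ bound the bias. For a smooth compactly supported $\chi$ with $\chi(0)=1$, put
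$$\zeta(\mathbf x')=(2C_0+1)\,t\,\chi\Big(\frac{\mathbf x'-\mathbf x}{C_1\sqrt t}\Big),\qquad\phi(\mathbf x',y)=\frac{\zeta(\mathbf x')\operatorname{sign}(y-m_0(\mathbf x'))}{E|W|}.$$
The distribution $P_u=(1+u\phi)P_0$ has uniform covariates, regression function $m_0+u\zeta$ and conditional variance $1-u^2\zeta^2$. For $C_1$ and then $n$ large, it belongs to $\mathcal P_\eta$ for all $|u|\le1$. Moreover, $|\phi|\le C/\sqrt N$ and $P_0(\phi\ne0)\le CN/n$.

Let $T=(T_n-E_0T_n)/t$. The polynomial $\vartheta(u)=E_uT$ satisfies $\vartheta(0)=0$ and $\vartheta(1)\ge1$. With $l=\lfloor J_n/4\rfloor$, the moment assumption gives $E_u\mathrm{He}_l(T)=\vartheta(u)^l$. This polynomial identity extends to complex arguments:
$$\vartheta(z)^l=E_0\Big[\mathrm{He}_l(T)\prod_i(1+z\phi(Z_i))\Big].$$

Since $4l\le J_n$, we have $E_0\mathrm{He}_l(T)^4=E\,\mathrm{He}_l(W)^4$. The formula $\mathrm{He}_l(w)=E(w+\mathrm iW)^l$ and Jensen's inequality bound this by $4^l(2l)!\le(4l)^{2l}$. Hölder's inequality gives
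$$|\vartheta(z)|^l\le(4l)^{l/2}\big(P_0|1+z\phi|^{4/3}\big)^{3n/4}\le(4l)^{l/2}\exp\Big\{CN\big(1+|z|/\sqrt N\big)^{4/3}\Big\}.$$
If $l\ge N$, then $|\vartheta|\le C\sqrt l$ on the circle $|z|=\sqrt N(l/N)^{3/4}$. The Schwarz lemma yields
$$1\le\vartheta(1)\le C(N/l)^{1/4}.$$
Hence $l=O(N)$. □

## 4 Discussion

Proposition 1 shows that refining a symmetric bandwidth selector cannot give exact homoscedasticity. Proposition 2 shows that, with one coin, exactness costs nothing to first order beyond what the VS bandwidth already costs. The continuity that motivated that bandwidth is retained, and the variance is constant up to the boundary. By Proposition 3, the number of moments that can be made exactly Gaussian is, up to logarithms, the expected number of observations in one smoothing window.

Several ingredients have precedents. Averaging over subsamples gives distribution-free stability (Soloff, Barber and Willett 2024). The rule (3), which keeps the sharp variance constant, resembles the Lipschitz extensions used in differential privacy (Kasiviswanathan et al. 2013). The product in (10) is a fixed-sample relative of the unbiased estimators of exponentials of Wagner (1987). Lou, Bresler and Pananjady (2024) truncate signed kernels to obtain approximate reductions between experiments. Here positivity on squares and quadrature replace truncation, which preserves the moments exactly.

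Our results establish what is possible, and we do not claim that the estimators are practical. The powers of $\log n$ are not optimized, $n_0$ is very large, and direct evaluation of $E_\pi$ is expensive. Only the rule in Remark 3 is evidently computable in polynomial time for fixed $p$. For a nonregular $P$ the moment identities persist, but we make no claim about the bias. We do not know whether the logarithm in Proposition 3-(i) can be removed.

## Appendix 1

**Set of assumptions**

**A 1** The functions $f$ and $\sigma^2$ are positive and Lipschitz on $I^p$.

**A 2** $m\in C^2(I^p)$, and $\alpha_1,\dots,\alpha_p$ are all positive on $I^p$ or all negative on $I^p$. This is the case in which (1) is derived.

**A 3** $\sup_{\mathbf x}E[e^{t|U|}\,|\,\mathbf X=\mathbf x]<\infty$ for some $t>0$.

**K 1** $K$ is a Lipschitz probability density supported in $[-1,1]^p$, even in each coordinate, with $\int t_i^2K=\mu_2$ for every $i$.

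## Appendix 2

We compute $G$ and $M$ at a grid point $\mathbf x$ from $k$ observations. An undefined scalar estimate is set to zero. An estimate of $\mathbf A$ that is undefined or not positive definite is set to the identity.

**Stage 1. Pilot estimates.** Let $\delta=j^{-1/(4p+4)}$ and $\mathcal C_{\mathbf x}=\{\mathbf x'\in I^p:\|\mathbf x'-\mathbf x\|_\infty\le\delta\}$. From the first $j$ observations, compute
$$\check u_l=\frac1{j\operatorname{vol}(\mathcal C_{\mathbf x})}\sum_{i\le j}1\{\mathbf X_i\in\mathcal C_{\mathbf x}\}\,([Y_i]_{L^2})^l,\qquad l=0,1,2.$$
Put $\check f=\check u_0$, $\check m=[\check u_1/\check u_0]_L$ and $\check\gamma=(\check u_0\check u_2-\check u_1^2)/\check u_0^3$. Let $\check\alpha_i$ be the one-sided second difference quotient of $\check m$ in coordinate $i$, with step $\delta^{1/4}$, taken towards the farther face of the cube. Substitution in (1) gives $\check{\mathbf A}$.

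**Stage 2. Computation of $M$.** Compute $\check m(\mathbf x)$ on each of $j$ disjoint groups of size $j$, and average the results.

**Stage 3. Computation of $G$.** Write $\mathbf z(\mathbf t)=(1,t_1,\dots,t_p)^T$, and let $c_K>0$ be the least eigenvalue of $\int_{[0,1]^p}K\mathbf z\mathbf z^T$. Put $\varrho=1$ if $\mathbf x$ is at distance at least $hL$ from the boundary, and $\varrho=\{(p+1)/c_K^2\}^{1/p}$ otherwise. Compute the LL estimate from the last $k-j$ observations with $\mathbf H=h\varrho\check{\mathbf A}$, and clip it to $[-L,L]$.

**Proof of Lemma 1.** By **A 1-3**, the expectations of $\check u_0,\check u_1,\check u_2$ are within $O(\delta)$ of $f$, $fm$ and $f(m^2+\sigma^2)$. Hoeffding's inequality bounds the probability of a further deviation $\delta$ by $2\exp(-c\sqrt j/L^8)$. Thus, with overwhelming probability,
$$\check m=m+O(\delta),\qquad|\check{\mathbf A}|=\gamma+O(\delta),\qquad\check{\mathbf A}=\mathbf A+o(1).$$
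This proves the assertion about $M$. Each $\check\alpha_i$ is within $O(\sqrt\delta)$ of an average of $\alpha_i$, so $\check{\mathbf A}$ and its inverse are bounded independently of the modulus of continuity of $\nabla^2m$. Part (i) will need only this boundedness and the determinant estimate.

Condition on such pilots. Put $\mathbf t_i=\mathbf H^{-1}(\mathbf X_i-\mathbf x)$ and $\Omega=\mathbf H^{-1}(I^p-\mathbf x)$. Let $\varphi$ be $K$ or $K^2$ times a monomial of degree at most three. Since $k|\mathbf H|\asymp L^6$, Bernstein's inequality gives, with overwhelming probability,
$$\frac1{kf(\mathbf x)|\mathbf H|}\sum_{j<i\le k}\varphi(\mathbf t_i)=\int_\Omega\varphi+O(L^{-2}).\tag{11}$$

The set $\Omega$ contains an orthant of $[-1,1]^p$, so $\Sigma=\int_\Omega K\mathbf z\mathbf z^T$ has least eigenvalue at least $c_K$. With $\mathbf e_1=(1,0,\dots,0)$, the LL weights are therefore
$$w_i=\frac{K(\mathbf t_i)}{kf(\mathbf x)|\mathbf H|}\,\mathbf e_1\big(\Sigma^{-1}+O(L^{-2})\big)\mathbf z(\mathbf t_i).$$
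It follows that $\max|w_i|=O(L^{-6})$, $\sum|w_i|=O(1)$ and
$$\sum_iw_i^2\sigma^2(\mathbf X_i)=\frac{\int_\Omega(K\mathbf e_1\Sigma^{-1}\mathbf z)^2+O(L^{-2})}{kh^p\varrho^p}\le v_0(1+O(L^{-2})).$$
Here the integral equals $R$ at distance at least $hL$ from the boundary, and it is always at most $(p+1)R/c_K^2$.

The weights reproduce affine functions. Taylor's formula and (11) show that the conditional bias is $O(h^2)$, and that it is $h^2B(\mathbf x)+o(h^2)$ in the situation of (ii).

By **A 3**, conditionally on these pilots and designs, $E\exp(\pm L\sum w_iU_i)\le C$. Clipping at $L$ therefore changes the estimate by $O(e^{-cL^2})$ in mean square. The excluded pilots and designs contribute $O(n^{-a})$ for every $a$, because $|G|\le L$. This proves (i) and the bias assertion in (ii).

Finally, in the situation of (ii), write $k^{-1}\psi_{\mathbf x}(Z_i)=w_i^0U_i$. For $i>j$, we have $w_i-w_i^0=o(L^{-6})$ on the events above. Both weights vanish unless $|\mathbf X_i-\mathbf x|\le Ch$, and the expected number of such observations is $O(L^6)$. Their contribution to the mean square in (ii) is thus $o(v_0)$. The indices $i\le j$ contribute $O(jv_0/k)$, and the bias contributes $O(h^4)$. The excluded events are negligible by the Cauchy–Schwarz inequality, since $E\psi_{\mathbf x}^4$ grows at most polynomially in $n$. □

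## References

Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp–Lieb Inequalities for Markov Semigroups. International Mathematics Research Notices 2011:2177-2216.

Bickel, P.J. and Lehmann, E.L. (1969). Unbiased Estimation in Convex Families. The Annals of Mathematical Statistics 40:1523-1535.

Curtiss, J.H. (1943). On Transformations Used in the Analysis of Variance. The Annals of Mathematical Statistics 14:107-122.

DiCiccio, T.J., Monti, A.C. and Young, G.A. (2006). Variance Stabilization for a Scalar Parameter. Journal of the Royal Statistical Society B 68:281-303.

Fan, J. and Gijbels, I. (1992). Variable Bandwidth and Local Linear Regression Smoothers. The Annals of Statistics 20:2008-2036.

Hall, P. (1992). On the Removal of Skewness by Transformation. Journal of the Royal Statistical Society B 54:221-228.

Halmos, P.R. (1946). The Theory of Unbiased Estimation. The Annals of Mathematical Statistics 17:34-43.

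Hoeffding, W. (1948). A Class of Statistics with Asymptotically Normal Distribution. The Annals of Mathematical Statistics 19:293-325.

Kasiviswanathan, S.P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing Graphs with Node Differential Privacy. Theory of Cryptography Conference, 457-476.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally Efficient Reductions between Some Statistical Models. arXiv:2402.07717.

Lovász, L. (1979). On the Shannon Capacity of a Graph. IEEE Transactions on Information Theory 25:1-7.

Nishida, K. (2017). Skewing Methods for Variance-Stabilizing Local Linear Regression Estimation. arXiv:1704.04356.

Nishida, K. and Kanazawa, Y. (2011). On the Variance-Stabilizing Multivariate Nonparametric Regression Estimation. Discussion Paper 1275, Department of Social Systems and Management, University of Tsukuba.

Nishida, K. and Kanazawa, Y. (2015). On Variance-Stabilizing Multivariate Non Parametric Regression Estimation. Communications in Statistics - Theory and Methods 44:2151-2175.

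Ruppert, D. and Wand, M.P. (1994). Multivariate Locally Weighted Least Squares Regression. The Annals of Statistics 22:1346-1370.

Seifert, B. and Gasser, T. (1996). Finite-Sample Variance of Local Polynomials: Analysis and Solutions. Journal of the American Statistical Association 91:267-275.

Soloff, J.A., Barber, R.F. and Willett, R. (2024). Bagging Provides Assumption-free Stability. Journal of Machine Learning Research 25. arXiv:2301.12600.

Stein, C. (1945). A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance. The Annals of Mathematical Statistics 16:243-258.

Wagner, W. (1987). Unbiased Monte Carlo Evaluation of Certain Functional Integrals. Journal of Computational Physics 71:21-33.

Wang, Q. and Lindsay, B. (2014). Variance Estimation of a General U-Statistic with Application to Cross-Validation. Statistica Sinica 24:1117-1141.
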